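\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\diam}{\operatorname{diam}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{The smallest diameter of a weight polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kurz bounded the diameter of the weight polytope of a weighted game from above in terms of the relative quota and the maximum relative weight. We determine how small this diameter can be. Fix $0<q<1$ and $c>2$, and let $n\ge 1/\Delta+c$. Among the $n$-player games with relative quota $q$ and relative weights at most $\Delta$, the smallest diameter is
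$$
  \left(2/\sqrt n\right)^{n}\,\bigl(4q(1-q)\bigr)^{-1/(2\Delta)}\,e^{o(n)}.
$$
The statement is false for every $c<2$. The lower bound comes from an explicit inequality that applies to each individual representation. For a fixed quota, this inequality is attained up to a factor $e^{o(n)}$ close to every normalized weight vector with maximum weight $O(1/n)$.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that three partners own 40\%, 35\%, and 25\% of a firm and that a motion needs 51\% of the shares. An outsider who knows exactly which groups can pass a motion learns little about the shares. Any two partners succeed and a single partner fails, and the same would happen with the shares $(49\%,49\%,2\%)$ or $(2\%,49\%,49\%)$. These two vectors are at $\Vert\cdot\Vert_1$-distance $0.94$. In a larger committee there are many more groups to observe. How precisely can the list of winning groups determine the shares?

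The quantity in question is the diameter of the weight polytope $\W(v)$ of a weighted game $v$, introduced by Kurz \cite{kurz}. Building on an estimate for the nucleolus \cite{knn}, he proved
\begin{equation}\label{eq_kurz}
  \diam(\W(v))\le\min\left\{2,\frac{4\Delta}{\min\{q,1-q\}}\right\}
\end{equation}
whenever $v$ has a representation with relative quota $0<q<1$ and maximum relative weight $\Delta$. He also showed that, for $n\ge 1/\Delta+2$ players, some game attains this bound up to a constant. The 2018 version of \cite{kurz} closes by observing that most games should have a smaller polytope, and asks for parameters of a representation that give tight upper bounds.

Here we determine how far below \eqref{eq_kurz} any such bound could go. Let $\delta(n,q,\Delta)$ be the smallest diameter of an $n$-player game with relative quota $q$ and relative weights at most $\Delta$. For fixed $0<q<1$ and $c>2$ we prove
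\begin{equation}\label{eq_main}
  \delta(n,q,\Delta)=\left(\frac{2}{\sqrt n}\right)^{n}\bigl(4q(1-q)\bigr)^{-\frac{1}{2\Delta}}\,e^{o(n)}
  \qquad\text{whenever } n\ge\frac1\Delta+c.
\end{equation}
The number $2$ is a true threshold: for $0\le c<2$ and $\Delta=1/(n-c)$ we have $\delta(n,q,\Delta)\ge 1/n$ for infinitely many $n$. Formula \eqref{eq_main} rests on a local statement. We attach a number $\Phi(q;w)$ to a normalized representation and show that the diameter is at least $1/(2n\Phi(q;w))$. If $q$ is fixed and the weights are $O(1/n)$, then a perturbation of $w$ of size $O(n^{-0.1})$ attains this bound up to $e^{o(n)}$.

The closest earlier results concern integer weights. Weights of size at most $(n+1)^{(n+1)/2}2^{-n}$ always suffice, see \cite{muroga} and the refinement in \cite{km}. H{\aa}stad \cite{hastad} showed that this is nearly optimal if $n$ is a power of two, and Alon and V\~u \cite{alonvu} obtained the lower bound $n^{n/2}2^{-O(n)}$ for all $n$. These results suggest the first factor in \eqref{eq_main}, and our lower bound refines the determinant argument of \cite{muroga}. However, the need for large integer weights only says that $\W(v)$ has no interior point with a small denominator, which can also happen for a long and thin polytope. We need a polytope that is small in all directions, with a prescribed quota and nearly prescribed weights. We are not aware of earlier results on the smallest diameter.

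Section~\ref{sec_polytope} fixes the notation and introduces $\Phi$. The lower bounds are proved in Section~\ref{sec_lower}, and the matching games are constructed in Section~\ref{sec_upper}. Section~\ref{sec_applications} draws consequences for Kurz's question and for power indices, and Section~\ref{sec_conclusion} lists what remains open. The construction of an auxiliary matrix is postponed to an appendix.

\section{The weight polytope and a parameter of a representation}
\label{sec_polytope}

Let $N=\{1,\dots,n\}$ with $n\ge2$, and write $x(S)=\sum_{i\in S}x_i$. A vector $w\in\R^n_{\ge0}$ is \emph{normalized} if $w(N)=1$, and then $\Delta(w):=\Vert w\Vert_\infty$. For $0<q<1$, a coalition $S\subseteq N$ is \emph{winning} in the game $v=[q;w]$ if $w(S)\ge q$, and \emph{losing} otherwise. As in \cite{kk,kurz}, the \emph{weight polytope} is
$$
  \W(v)=\{x\in\R^n_{\ge0}\mid x(N)=1,\ x(S)\ge x(T)\text{ for all winning $S$ and losing $T$}\}.
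$$
Diameters refer to $\Vert\cdot\Vert_1$. For $1/n\le\Delta\le1$ we set
$$
  \delta(n,q,\Delta)=\min\{\diam(\W([q;w]))\mid w\in\R^n_{\ge0}\text{ normalized},\ \Delta(w)\le\Delta\}.
$$

\begin{Lemma}\label{lemma_basic}
Let $v=[q;w]$ with $w$ normalized.
\begin{itemize}
\item[(i)] If $g>0$ is the smallest weight of a winning coalition minus the largest weight of a losing coalition, then $\diam(\W(v))\ge g$.
\item[(ii)] If $\W(v)$ contains a point of $\frac1H\Z^n$ for a positive integer $H$, then $\diam(\W(v))\ge\frac1H$.
\end{itemize}
\end{Lemma}
\begin{proof}
Each normalized $x$ with $\Vert x-w\Vert_1\le g$ lies in $\W(v)$. Some unit vector has distance at least $1\ge g$ from $w$, so (i) follows by moving towards it.

For (ii), let $x$ be the given point. By (i) there is a second point in $\W(v)$. Follow the ray from $x$ through it to the last point $x'$ in $\W(v)$. Some defining inequality is tight at $x'$ but not at $x$. Its slack at $x$ is at least $1/H$ and its coefficients lie in $\{0,\pm1\}$, so that $\Vert x-x'\Vert_1\ge1/H$.
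\end{proof}

\begin{Definition}
For $0<q<1$ and normalized $w\in\R^n_{\ge 0}$ let
$$
  \Phi(q;w)=\max\left\{\prod_{i=1}^n\bigl(np_i(1-p_i)+3\bigr)^{1/2}\ \middle|\ p\in[0,1]^n,\ w\cdot p=q\right\}.
$$
\end{Definition}

One should think of $p_i$ as the frequency of player $i$ in a family of coalitions of weight $q$. The summand $3$ absorbs lower order terms. After taking logarithms, the maximization is a concave problem. The choice $p=(q,\dots,q)$ gives
\begin{equation}\label{eq_phi_large}
  \Phi(q;w)\ge\bigl(nq(1-q)+3\bigr)^{n/2}.
\end{equation}

\begin{Lemma}\label{lemma_stable}
Let $0<q<1$, $0\le\theta\le1$, and let $w,w'$ be normalized.
\begin{itemize}
\item[(i)] If $p\in[0,1]^n$ and $|w\cdot p-q|\le\theta\min\{q,1-q\}$, then there is a $p'\in[0,1]^n$ with $w\cdot p'=q$, $\Vert p-p'\Vert_\infty\le\theta$, and $p_i'(1-p_i')\ge(1-\theta)p_i(1-p_i)$ for all $i$.
\item[(ii)] If $\Vert w-w'\Vert_1\le\theta\min\{q,1-q\}$, then $\Phi(q;w)\ge(1-\theta)^{n/2}\Phi(q;w')$.
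\end{itemize}
\end{Lemma}
\begin{proof}
If $w\cdot p\ge q$, multiply $p$ by $q/(w\cdot p)\in[1-\theta,1]$. Otherwise argue in the same way with $1-p_i$ and $1-q$. For (ii), apply (i) to a maximizer for $\Phi(q;w')$.
\end{proof}

\begin{Lemma}\label{lemma_phi_delta}
If $0<q<1$ and $w$ is normalized with $\Delta(w)\le\Delta$, then
$$
  \Phi(q;w)^2\le\bigl(nq(1-q)+3\bigr)^{1/\Delta}\left(\tfrac n4+3\right)^{n-1/\Delta}.
$$
\end{Lemma}
\begin{proof}
The function $f(s)=\ln(ns(1-s)+3)$ is concave on $[0,1]$ and largest at $\frac12$. For $w\cdot p=q$, Jensen's inequality gives
$$
  \sum_i f(p_i)\le\sum_i\left(\frac{w_i}{\Delta}f(p_i)+\left(1-\frac{w_i}\Delta\right)f(\tfrac12)\right)\le\frac{f(q)}{\Delta}+\left(n-\frac1\Delta\right)f(\tfrac12).
$$
\end{proof}

\section{Lower bounds for the diameter of every weight polytope}
\label{sec_lower}

\begin{Theorem}\label{thm_lower}
For all $n\ge2$, $0<q<1$, and normalized $w\in\R_{\ge 0}^n$ we have
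$$
  \diam(\W([q;w]))\ge\frac{1}{2n\,\Phi(q;w)}.
$$
\end{Theorem}
\begin{proof}
Let $v=[q;w]$ and $d=\diam(\W(v))$. If $q<1/n$, a heaviest player is in no losing coalition. If $q>1-1/n$, this player is in every winning coalition. In both cases a unit vector lies in $\W(v)$, so that $d\ge1$ by Lemma~\ref{lemma_basic}(ii). Since $\Phi(q;w)\ge3^{n/2}\ge n$, we may thus assume $\min\{q,1-q\}\ge1/n$ and $d\le1/(2n^2)$.

Consider the polytope of all $(x,\tau)\in\R^{n+1}$ such that $x$ is normalized and $x(S)\ge\tau\ge x(T)$ for all winning $S$ and losing $T$. Let $(x,\tau)$ be a vertex. It is the unique solution of $n+1$ equations: the equation $x(N)=1$, equations $x(S_r)-\tau=0$ for $1\le r\le m$, and $n-m$ equations of the form $x_i=0$. Here $1\le m\le n$. Let $H$ be the absolute value of the determinant of this system. Cramer's rule and Lemma~\ref{lemma_basic}(ii) give $d\ge1/H$.

Let $p_i$ be the fraction of the coalitions $S_1,\dots,S_m$ that contain $i$. Add $p_i$ times the column of $\tau$ to the column of $x_i$. The new column has squared length at most $mp_i(1-p_i)+2$, so that Hadamard's inequality yields
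$$
  H\le\sqrt n\,\prod_{i=1}^n\bigl(np_i(1-p_i)+2\bigr)^{1/2}.
$$
Since $x,w\in\W(v)$, we have $|x(S)-w(S)|\le d/2$ for all $S$. Comparing $\tau$ with a $w$-lightest winning and a $w$-heaviest losing coalition gives $|\tau-q|\le g+d/2$, where $g\le d$ is as in Lemma~\ref{lemma_basic}(i). Hence $|w(S_r)-q|\le2d$ for all $r$, and averaging gives $|w\cdot p-q|\le 2d\le1/n^2$. Lemma~\ref{lemma_stable}(i) with $\theta=1/n$ provides $p'$ with $w\cdot p'=q$ and $np_i(1-p_i)\le np_i'(1-p_i')+1$. Thus $H\le\sqrt n\,\Phi(q;w)$.
\end{proof}

Inserting Lemma~\ref{lemma_phi_delta} and using $(1+s/n)^n\le e^s$ with $s=3/(q(1-q))$, we obtain:

\begin{Corollary}\label{cor_lower}
For all $n\ge2$, $0<q<1$, and $1/n\le\Delta\le1$ we have
$$
  \delta(n,q,\Delta)\ge\frac{e^{-3/(2q(1-q))}}{2n}\left(\frac2{\sqrt n}\right)^n\bigl(4q(1-q)\bigr)^{-\frac1{2\Delta}}.
$$
\end{Corollary}

If $n$ is very close to $1/\Delta$, a much larger lower bound can hold.

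\begin{Proposition}\label{prop_threshold}
For each $0<q<1$ and $0\le c<2$ there are infinitely many $n$ with $\delta\bigl(n,q,\frac1{n-c}\bigr)\ge\frac1n$.
\end{Proposition}
\begin{proof}
By Dirichlet's approximation theorem, for infinitely many $n$ there is an integer $a$ with $|q(n-2)-a|<(2-c)\min\{q,1-q\}$. Let $\Delta(w)\le1/(n-c)$. A winning coalition $S$ satisfies $|S|\ge q(n-c)>a$. A losing coalition $T$ satisfies $n-|T|>(1-q)(n-c)$, i.e.,
$$
  |T|<q(n-2)+2-(1-q)(2-c)<a+2.
$$
So $|S|\ge a+1\ge|T|$ and $(\frac1n,\dots,\frac1n)\in\W([q;w])$. Now apply Lemma~\ref{lemma_basic}(ii).
\end{proof}

\section{Upper bounds for the smallest diameter}
\label{sec_upper}

From now on $0<q<1$ is fixed and $n\to\infty$. Asymptotic notation may depend on the parameters that are called fixed and is uniform in all other data.

We reverse the proof of Theorem~\ref{thm_lower}. Given target weights $\mu$, we first choose coalitions of about the right weight whose incidence matrix has a large determinant. Then we use $O(n^{0.9})$ of the players to build a game whose diameter is at most the reciprocal of that determinant.

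\begin{Definition}
Let $\mu\in[0,1]^n$. A \emph{frame} for $\mu$ consists of a set $M\subseteq N$ of size $m$, where $n^{0.9}\le n-m\le2n^{0.9}$, and coalitions $S_1,\dots,S_m\subseteq M$ whose incidence vectors are the rows of an invertible $m\times m$ matrix $A$, such that
\begin{itemize}
\item[(F1)] $|\mu(S_r)-q\mu(M)|\le2n^{0.8}$ for all $r$;
\item[(F2)] all entries of $A^{-1}$ have absolute value at most $2^{\sqrt n}$;
\item[(F3)] modulo every prime, $A$ has rank at least $m-2n^{0.6}$.
\end{itemize}
\end{Definition}

\begin{Lemma}\label{lemma_frame}
Fix $C\ge1$. For large $n$, each $\mu\in[0,1]^n$ with $\mu(N)\ge n/C$ has a frame with $|\det A|\ge e^{-o(n)}\,\Phi(q;\mu/\mu(N))$.
\end{Lemma}
\begin{proof}
We construct a matrix with prescribed column densities and nearly optimal singular values, round it randomly to a $0$-$1$ matrix, and delete a few rows and columns. The complete argument is given in the appendix.
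\end{proof}

\begin{Lemma}\label{lemma_game}
Fix $\psi=2^{-J_0}$ with an integer $J_0\ge1$. If $n$ is large and $A$ is the matrix of a frame for $\mu\in[0,1]^n$, then there is a $u\in\R^n_{\ge0}$ with
$$
  1\le\Vert u\Vert_\infty\le1+n^{-2},\qquad u(N)\ge\mu(N)-2-4\psi,\qquad\Vert u-\mu\Vert_1=O(n^{0.9}),
$$
such that $v=[q;u/u(N)]$ satisfies $\diam(\W(v))\le1/|\det A|$.
\end{Lemma}
\begin{proof}
Steps 1--3 define $u$. Steps 4--6 show that each $x\in\W(v)$ is proportional to $u$ up to an error controlled by one number $\eta$, and Step 7 bounds $\eta$.

\smallskip\noindent\emph{Step 1: the weights on $M$.}
Let $k=\lfloor2n^{0.6}\rfloor$. The invariant factors of $A$ that exceed $1$ have a common prime divisor, so by (F3) there are at most $k$ of them. The Smith normal form gives
$$
  A=U\operatorname{diag}(d_1,\dots,d_k,1,\dots,1)V
$$
with unimodular $U,V$ and positive integers $d_l$ whose product is $|\det A|$. For $1\le l\le k$, let $z_l\in[0,1)^m$ be congruent to $V^{-1}e_l/d_l$ modulo $\Z^m$, where $e_l$ is a unit vector. Then $d_lz_l$ and $Az_l$ are integral. Set
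$$
  J=\lceil3\log_2n\rceil,\quad I=\lceil2\sqrt n\rceil,\quad h_1=2^{-J},\quad h_{l+1}=h_l/d_l,\quad\omega=2^{-I}h_{k+1}.
$$
In the rest of the proof, $\equiv$ denotes congruence modulo $h_1\Z$. Round the entries of $\mu|_M$ up to multiples of $h_1$, call the result $\tilde\mu$, and put
$$
  u|_M=\tilde\mu+\sum_{l=1}^kh_lz_l.
$$
These weights are multiples of $\omega$ and satisfy $\mu_i\le u_i\le\mu_i+n^{-2}$. Moreover,
\begin{equation}\label{eq_rows}
  u(S_r)\equiv\sum_{l=1}^k(Az_l)_r\,h_l,\qquad\text{where }(Az_l)_r\in\{0,\dots,m\}.
\end{equation}

For any integers $0\le j_l\le d_l$ there are a vector $a\in\{0,\dots,m\}^M$ and integers $b_l$ with $|b_l|\le n^2$ such that
\begin{equation}\label{eq_digits}
  a\cdot z_l=\frac{j_l}{d_l}+b_l\quad(1\le l\le k),\qquad\text{and hence}\qquad a\cdot u\equiv\sum_{l=1}^k(j_lh_{l+1}+b_lh_l).
\end{equation}
Here scalar products are taken over $M$. Indeed, the scalar product of $\sum_ij_iV^{\top}e_i$ with $z_l$ is $j_l/d_l$ modulo $1$. Subtracting an element of $A^\top\Z^m$ preserves this, and we can thereby move the vector into $A^\top[0,1)^m$. For $1\le i\le k$, let $a_i$ and $b_{il}$ belong to the choice $j_i=1$ and $j_l=0$ for $l\ne i$. Let $a_0$ be the incidence vector of $S_1$.

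\smallskip\noindent\emph{Step 2: the other players.}
In Step 3 we specify a multiple $\alpha_*$ of $\omega$ and a list $\mathcal R$ of $O(n^{0.8}\log n)$ multiples of $\omega$. Different entries of the list are treated separately even if their values agree. Let $\langle\alpha\rangle\in(0,h_1]$ be defined by $\langle\alpha\rangle\equiv\alpha$. The set $N\setminus M$ consists of
\begin{itemize}
\item four \emph{registers} for each entry $\alpha$ of $\mathcal R$, two of weight $1+\langle\alpha\rangle$ and two of weight $1-\langle\alpha\rangle$;
\item a player $o$ of weight $1+\omega$ and a player $o_*$ of weight $1+\alpha_*$;
\item \emph{coins} of level $i$ and weight $1-2^{-i}$, namely $2/\psi$ coins of level $J_0$ and four coins of each level $J_0<i\le J$;
\item \emph{unit players} of weight $1$, who take the remaining $(1-o(1))(n-m)$ places.
\end{itemize}
The total weight is $u(N)=s_0+\alpha_*$, where
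$$
  s_0=u(M)+(n-m)-(2+4\psi-4h_1)+\omega
$$
depends neither on $\mathcal R$ nor on $\alpha_*$.

Coins and unit players are called \emph{fillers}. A set of fillers is \emph{regular} if it has between $1$ and $1/\psi$ coins of level $J_0$ and one or two coins of each other level. By binary expansion, the weights of these coin selections cover all multiples of $h_1$ modulo $1$. Hence each multiple of $h_1$ of size $q(n-m)+O(n^{0.8})$ is the weight of a regular set, and this set contains and omits $\Omega(n^{0.9})$ unit players.

\smallskip\noindent\emph{Step 3: the quota and the list.}
Let $t$ be the smallest number with $t\ge qs_0$ and $t\equiv u(S_1)$. Let $\alpha_*$ be the smallest multiple of $\omega$ with $q(s_0+\alpha_*)>t$. Then $0<\alpha_*\le h_1/q+\omega$ and $t<q\,u(N)\le t+\omega$. Since $t$ and all weights are multiples of $\omega$,
$$
  S\text{ is winning in }v\quad\Longleftrightarrow\quad u(S)>t.
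$$
By (F1) we have $t-u(S_1)=q(n-m)+O(n^{0.8})$. So a regular set of fillers extends $S_1$ to a coalition $B$ of weight $t$.

Expand $\alpha_*\equiv\sum_{l=1}^kj_lh_{l+1}+\sum_{i=0}^{I-1}\beta_i2^i\omega$ with digits $0\le j_l<d_l$ and $\beta_i\in\{0,1\}$. For these $j_l$, \eqref{eq_digits} provides $a_*$ and $b_{*l}$ with
\begin{equation}\label{eq_star}
  \alpha_*\equiv a_*\cdot u-\sum_{l=1}^kb_{*l}h_l+\sum_{i=0}^{I-1}\beta_i2^i\omega.
\end{equation}
Each of the vectors $a_0,\dots,a_k,a_*$ can be reached from $0$ by a \emph{chain} of $O(n^{0.2}\log n)$ steps, following the binary digits of its entries. At most $\log_2n$ of the steps double the current vector. Each other step adds the incidence vector of a set of at most $n^{0.8}$ players that is contained in $S_1$ or in $M\setminus S_1$. The list $\mathcal R$ consists of
\begin{itemize}
\item[(R1)] the numbers $2^ih_l$ with $1\le2^i\le n^2$ and $1\le l\le k+1$;
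\item[(R2)] the numbers $a\cdot u$ for all vectors $a$ in these $k+2$ chains;
\item[(R3)] the numbers $2^i\omega$ with $0\le i\le I$.
\end{itemize}
It has the announced length. This completes the definition of $u$, and the three stated estimates for $u$ follow from the listed weights and the formula for $s_0$.

\smallskip\noindent\emph{Step 4: the fillers.}
Fix $x\in\W(v)$. Let $X,Y$ be sets of $O(\sqrt n)$ players, taken from the registers, the unit players, and $o$. Then
\begin{equation}\label{eq_compare}
  u(X)\in\Z\ \text{ and }\ u(Y)>u(X)\quad\Longrightarrow\quad x(Y)\ge x(X).
\end{equation}
Indeed, by exchanging and removing unit players we turn $B$ into a coalition of weight $t-u(X)$ that avoids $X\cup Y$. It loses together with $X$ and wins together with $Y$.

Let $f_1$ and $f_2$ be unit players with the largest and the second largest value of $x$. Put
$$
  \xi=x_{f_2}\in[0,1],\qquad\eta=x_o-\xi,\qquad y=x-\xi u.
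$$
For each unit player $f$, \eqref{eq_compare} gives $x_o\ge x_f$ and $x_o+x_f\ge x_{f_1}+x_{f_2}\ge 2\xi$. Hence $\eta\ge0$ and $|y_f|\le\eta$. Let $S,S'$ be coalitions of weight $t$, each containing a unit player but not $o$. Both lose, and both win after a unit player is replaced by $o$. Therefore
\begin{equation}\label{eq_tight}
  |y(S)-y(S')|=|x(S)-x(S')|\le2\eta.
\end{equation}

We write $\beta\approx\beta'$ if $|\beta-\beta'|\le n^{O(1)}\eta$. Apply \eqref{eq_tight} to $B$ and the following modifications of $B$, which are possible by regularity. Exchanging a coin in $B$ for an equal coin outside $B$ shows that all coins $f$ of level $i$ satisfy $y_f\approx\gamma_i$ for a common value $\gamma_i$. Exchanging $1/\psi-1$ unit players for $1/\psi$ coins of level $J_0$ gives $\gamma_{J_0}\approx0$. Exchanging a unit player and a coin of level $i$ for two coins of level $i+1$ gives $\gamma_{i+1}\approx\gamma_i/2$. Thus $y_f\approx0$ for every filler $f$.

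\smallskip\noindent\emph{Step 5: the registers.}
Let $S$ contain neither fillers nor $o$, and suppose that $u(S)-u(S_1)$ is a multiple of $h_1$ of size $O(n^{0.8})$. Then a regular set of fillers extends $S$ to weight $t$, so that $y(S)\approx y(S_1)$ by \eqref{eq_tight}.

Take for $S$ the union of $S_1$ and two registers of opposite sign of an entry $\alpha$. This shows that there is a number $y[\alpha]$ such that each register $f$ of weight $1\pm\langle\alpha\rangle$ of this entry has $y_f\approx\pm y[\alpha]$. Next let $S\subseteq M\cup\{o_*\}$ with $|u(S)-u(S_1)|=O(n^{0.8})$. Let $n_\alpha\in\{0,\pm1,\pm2\}$ be coefficients of which $O(n^{0.8})$ are non-zero. By adding to $S$, for each $\alpha$, $|n_\alpha|$ registers of the sign opposite to $n_\alpha$, we obtain the rule
\begin{equation}\label{eq_rule}
  u(S)-u(S_1)\equiv\sum_{\alpha\in\mathcal R}n_\alpha\alpha\quad\Longrightarrow\quad y(S)-y(S_1)\approx\sum_{\alpha\in\mathcal R}n_\alpha y[\alpha].
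\end{equation}

With $S=S_1$, this gives $y[\alpha]\approx0$ if $\alpha\equiv0$, and $y[2\alpha]\approx2y[\alpha]$ if both numbers are listed. So $y[h_1]\approx0$, and $y[2^ih_l]\approx2^iy[h_l]$ for the entries in (R1). Here the errors grow by a factor $O(n^2)$ only. By binary expansion, which needs $O(k\log n)$ registers, \eqref{eq_rule} remains valid if the entries $h_1,\dots,h_{k+1}$ have integer coefficients of absolute value up to $n^2$ and the other entries in (R1) do not occur.

For each vector $a$ in one of the chains we have
\begin{equation}\label{eq_chain}
  y[a\cdot u]\approx a\cdot y.
\end{equation}
This follows by induction along the chain. A step that adds a set $X$ is handled by \eqref{eq_rule} with $S=S_1\setminus X$ or $S=S_1\cup X$. All doubling steps together multiply an error by at most $n$.

\smallskip\noindent\emph{Step 6: the players in $M$.}
From \eqref{eq_chain} for $a_0$, \eqref{eq_rows}, and \eqref{eq_rule} we get $y(S_1)\approx\sum_l(Az_l)_1\,y[h_l]$. By (F1) we may also use \eqref{eq_rule} with $S=S_r$, so that $y(S_r)\approx\sum_l(Az_l)_r\,y[h_l]$ for all $r$. Call a number \emph{small} if its absolute value is at most $n^{O(1)}2^{\sqrt n}\eta$. Multiplying by $A^{-1}$ and using (F2), we see that
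\begin{equation}\label{eq_core}
  \text{all entries of }\ y|_M-\sum_{l=1}^ky[h_l]z_l\ \text{ are small.}
\end{equation}
Let $1\le i\le k$. The scalar product of this vector with $a_i$ shows that
$$
  a_i\cdot y-\frac{y[h_i]}{d_i}-\sum_{l=1}^kb_{il}\,y[h_l]
$$
is small. On the other hand, the congruence in \eqref{eq_digits}, together with \eqref{eq_rule} and \eqref{eq_chain}, gives
$$
  a_i\cdot y\approx y[h_{i+1}]+\sum_{l=1}^kb_{il}\,y[h_l].
$$
So $y[h_{i+1}]-y[h_i]/d_i$ is small, uniformly in $i$. Since $y[h_1]\approx0$ and $d_i\ge1$, these errors at most add up, and all $y[h_l]$ are small.

By \eqref{eq_core} and \eqref{eq_chain}, $y$ is now small on $M$ and on the registers from (R1) and (R2). For (R3) we start at $y[2^I\omega]\approx y[h_{k+1}]$ and descend by $y[2^{i}\omega]\approx y[2^{i+1}\omega]/2$. Finally, \eqref{eq_star} and \eqref{eq_rule} with $S=S_1\cup\{o_*\}$ show that $y_{o_*}$ is small. Altogether,
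$$
  |y_i|\le\Lambda\eta\quad\text{for all }i\ne o,\qquad\text{where }1\le\Lambda\le n^{O(1)}2^{\sqrt n}.
$$

\smallskip\noindent\emph{Step 7: the size of $\eta$.}
For $0\le i\le I$ let $r_i^{\pm}$ be a register of weight $1\pm2^i\omega$ from (R3), except that $r_0^+:=o$. For $1\le i\le I$ the set $X=\{r_l^+,r_l^-\mid l<i\}$ has weight $2i$. Obtain $Y$ from $X$ by replacing $r_0^+,\dots,r_{i-1}^+$ with $r_i^+$ and $i-1$ unit players other than $f_1$. Then $u(Y)=2i+\omega$. These unit players have $x$-value at most $\xi$, so that \eqref{eq_compare} yields
$$
  x_{r_i^+}-\xi\ge\sum_{l<i}\bigl(x_{r_l^+}-\xi\bigr).
$$
By induction, $x_{r_I^+}-\xi\ge2^{I-1}\eta\ge2\Lambda\eta$ for large $n$. We also have $x_{r_I^+}-\xi=\xi h_{k+1}+y_{r_I^+}\le h_{k+1}+\Lambda\eta$. Hence $\Lambda\eta\le h_{k+1}$.

It follows that $|y_i|\le h_{k+1}$ for all $i$, including $y_o=\eta-\xi\omega$. So $\Vert x-\xi u\Vert_1\le nh_{k+1}$ and $|1-\xi u(N)|\le nh_{k+1}$, which gives $\Vert x-u/u(N)\Vert_1\le2nh_{k+1}$. Since $x$ was arbitrary,
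$$
  \diam(\W(v))\le4nh_{k+1}=\frac{4nh_1}{|\det A|}\le\frac1{|\det A|}.
$$
\end{proof}

We can now show that Theorem~\ref{thm_lower} is nearly attained close to every vector with weights $O(1/n)$.

\begin{Theorem}\label{thm_local}
Fix $0<q<1$ and $C\ge1$. For each normalized $w\in\R^n_{\ge 0}$ with $\Delta(w)\le C/n$ there is a normalized $\bar w$ with $\Vert w-\bar w\Vert_1=O(n^{-0.1})$, $\Delta(\bar w)=(1+o(1))\Delta(w)$, and
$$
  \diam(\W([q;\bar w]))=\frac{e^{o(n)}}{\Phi(q;\bar w)}=\frac{e^{o(n)}}{\Phi(q;w)}.
$$
\end{Theorem}
\begin{proof}
Apply Lemmas~\ref{lemma_frame} and~\ref{lemma_game} to $\mu=w/\Delta(w)$ and $\psi=\frac12$, and set $\bar w=u/u(N)$. Since $\mu(N)\ge n/C$, the estimates for $u$ give the first two claims. The diameter is at most $e^{o(n)}/\Phi(q;w)$. Lemma~\ref{lemma_stable}(ii), used in both directions, gives $\Phi(q;\bar w)=e^{o(n)}\Phi(q;w)$, and Theorem~\ref{thm_lower} gives the matching lower bound.
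\end{proof}

\begin{Theorem}\label{thm_main}
Fix $0<q<1$ and $c>2$. Uniformly for all $0<\Delta\le1$ with $n\ge\frac1\Delta+c$, we have
$$
  \delta(n,q,\Delta)=\left(\frac2{\sqrt n}\right)^n\bigl(4q(1-q)\bigr)^{-\frac1{2\Delta}}\,e^{o(n)}.
$$
For every $0<q<1$, the corresponding statement with $c<2$ is false.
\end{Theorem}
\begin{proof}
The lower bound is Corollary~\ref{cor_lower}, and the last sentence follows from Proposition~\ref{prop_threshold}. For the upper bound fix $\psi=2^{-J_0}$ with $2+4\psi<c$, and fix $C\ge1$. Let $s=\max\{1/\Delta+c,\,n/C\}\le n$. Choose $\mu\in[0,1]^n$ with $\mu(N)=s$ and exactly $\lceil s\rceil$ non-zero entries. Let $u$ be given by Lemmas~\ref{lemma_frame} and~\ref{lemma_game}. Since $n^{-2}/\Delta\le1/n$, for large $n$ we have
$$
  \Delta\bigl(u/u(N)\bigr)\le\frac{1+n^{-2}}{1/\Delta+c-2-4\psi}\le\Delta.
$$
Taking $p_i=q$ on the support of $\mu$ and $p_i=\frac12$ elsewhere shows that
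$$
  \Phi(q;\mu/s)\ge(\sqrt n/2)^n\bigl(4q(1-q)\bigr)^{\lceil s\rceil/2}.
$$
As $\lceil s\rceil\le1/\Delta+n/C+c+1$, this proves the upper bound up to an additional factor $(4q(1-q))^{-n/(2C)}$. The claim follows because $C$ can be arbitrarily large.
\end{proof}

For example, let $\Delta=1/(n-3)$. The smallest diameter is $(2/\sqrt n)^ne^{o(n)}$ for $q=\frac12$, which by Corollary~\ref{cor_lower} is as small as it can be for this quota without any restriction on the weights. For $q=\frac23$ it is larger by a factor $(9/8)^{n/2}e^{o(n)}$.

\section{Applications}
\label{sec_applications}

We return to the question of which parameters could replace $q$ and $\Delta$ in \eqref{eq_kurz}. One candidate discussed in \cite{kurz} is the Laakso--Taagepera index $L(w)=1/\sum_iw_i^2$ of a normalized vector $w$. More generally, one might use any statistic of the weight distribution.

\begin{Proposition}\label{prop_unstable}
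Fix $0<q<1$ and $C\ge1$. For each normalized $w$ with $\Delta(w)\le C/n$ there are normalized vectors $\hat w,\bar w$ at $\Vert\cdot\Vert_1$-distance $O(n^{-0.1})$ from $w$, whose values of $\Delta$ and $L$ are $1+o(1)$ times those of $w$, such that
$$
  \diam(\W([q;\hat w]))\ge\frac1{\lceil n^{1.1}\rceil}\qquad\text{and}\qquad\diam(\W([q;\bar w]))\le\bigl(nq(1-q)\bigr)^{-n/2}e^{o(n)}.
$$
\end{Proposition}
\begin{proof}
With $H=\lceil n^{1.1}\rceil$, round $w$ to a normalized $\hat w\in\frac1H\Z^n$ with $\Vert w-\hat w\Vert_\infty\le1/H$, and use Lemma~\ref{lemma_basic}(ii). Take $\bar w$ from Theorem~\ref{thm_local} and use \eqref{eq_phi_large}. In both cases the sum of squares changes by $O(n^{-1.1})$, while $\sum_iw_i^2\ge1/n$.
\end{proof}

So, suppose that an upper bound for the diameter is valid for all representations and changes by at most a factor $e^{O(n)}$ under such perturbations. Then, close to each of these vectors $w$, it exceeds the true diameter of some game by a factor of at least $n^{n/2}e^{-O(n)}$. A bound that is tight for all games cannot have even this weak form of stability.

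Kurz showed that every power index is far from the relative weights for some representation of some game. Theorem~\ref{thm_lower} gives a counterpart for every single game.

\begin{Corollary}
Let $\varphi$ map the weighted games on $n\ge2$ players to $\R^n$. Each game $v=[q;w]$ with $0<q<1$ and normalized $w$ has a normalized representation $(q';w')$ with
$$
  \Vert w'-\varphi(v)\Vert_1\ge\frac1{5n\,\Phi(q;w)}.
$$
\end{Corollary}
\begin{proof}
Some $x\in\W(v)$ has distance at least $\diam(\W(v))/2\ge1/(4n\Phi(q;w))$ from $\varphi(v)$. For $0<\theta\le1$, the vector $w'=(1-\theta)x+\theta w$ strictly separates the winning from the losing coalitions. Choose $\theta$ small.
\end{proof}

For the games of Theorem~\ref{thm_local} this is optimal up to $e^{o(n)}$. Every index with $\varphi(v)\in\W(v)$, such as the representation-compatible indices of \cite{kk}, is within $\diam(\W(v))$ of the weights of every normalized representation.

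\section{Conclusion}
\label{sec_conclusion}

For a fixed quota and $n\ge1/\Delta+c$ with fixed $c>2$, both ends of the range of the diameter are now known: the largest value up to a constant factor by \cite{kurz}, and the smallest value up to a factor $e^{o(n)}$ by Theorem~\ref{thm_main}. For weights of size $O(1/n)$, the parameter $\Phi$ also describes the smallest diameter near a given weight vector.

Our construction is probabilistic and gives no rate for the $o(n)$ term. We do not know whether Theorem~\ref{thm_lower} is attained up to a polynomial factor. We have not treated quotas that tend to $0$ or $1$, or the borderline case $c=2$. It would also be interesting to know whether the distance $O(n^{-0.1})$ in Theorem~\ref{thm_local} can be reduced to the order $\Delta(w)$ of the bound \eqref{eq_kurz}.

\appendix
\section{The construction of a frame}

We need $0$-$1$ matrices with prescribed column densities and nearly maximal determinant. For a single density, symmetric designs are extremal whenever they exist \cite{ryser}. We use an approximate substitute that allows different densities and all large orders. The idea of giving different blocks disjoint sets of characters goes back to McFarland's difference sets \cite{mcfarland}. For binary vectors $b,z$ we write $\chi_b(z)=(-1)^{b\cdot z}$. The singular values of a matrix are denoted by $\sigma_1\ge\sigma_2\ge\cdots$. The notation from the proof of Lemma~\ref{lemma_game} is no longer in use.

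\begin{Lemma}\label{lemma_flat}
For integers $j\ge0$ and $0\le a\le2^j$ there is a $\{0,1\}$-valued function on a finite binary vector space $V_a$ of the form
$$
  g_a=2^{-j}\Bigl(a+\sum_{b\in K_a}\epsilon_b\chi_b\Bigr),\qquad\epsilon_b=\pm1,\quad K_a\subseteq V_a\setminus\{0\},\quad|K_a|=a(2^j-a).
$$
\end{Lemma}
\begin{proof}
For $j=0$ take a constant. For $j\ge1$ let $g',g''$ be the functions for $j-1$ and the numerators $\lceil a/2\rceil,\lfloor a/2\rfloor$, in disjoint sets of variables. Let $\chi$ be the character of one further variable, and set $g_a=\frac{1+\chi}2g'+\frac{1-\chi}2g''$. The constant term is $a2^{-j}$, and the coefficient of $\chi$ is $0$ or $2^{-j}$. Each non-trivial character of $g'$ or $g''$ yields two characters with coefficients $\pm2^{-j}$, and all of these are distinct. Parseval's identity gives $|K_a|$.
\end{proof}

We use the following theorem of Pippenger, which strengthens a result of Frankl and R\"odl \cite{fr}, see \cite[Section 4.7]{as}. For each $\kappa\ge2$ and $\varepsilon>0$ there is a $\zeta>0$ such that every $\kappa$-uniform hypergraph that is regular of degree $D\ge1$, and in which any two vertices lie in at most $\zeta D$ common edges, has a matching that covers all but an $\varepsilon$-fraction of the vertices.

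\begin{Lemma}\label{lemma_packing}
Fix $0<\theta<1$ and finitely many sets $K_a\subseteq V_a\setminus\{0\}$ with $|K_a|\ge2$ in finite binary vector spaces $V_a$. If $d$ is large and the integers $n_a\ge0$ satisfy $\sum_an_a|K_a|\le\theta2^d$, then one can choose $n_a$ injective linear maps $V_a\to\F_2^d$ for each $a$ such that all resulting images of the sets $K_a$ are pairwise disjoint.
\end{Lemma}
\begin{proof}
Fix $\theta<\theta'<1$ and $Q$ with $\sum_a|K_a|\le(\theta'-\theta)Q$. Let $K$ consist of $\lfloor Qn_a2^{-d}\rfloor+1$ copies of each $K_a$, placed in different summands of a direct sum. Then $|K|\le\theta'Q$, so only finitely many sets $K$ can occur.

Consider the hypergraph on $\F_2^d\setminus\{0\}$ whose edges are the images of $K$ under injective linear maps. The general linear group acts $2$-transitively on its vertices. So it is regular of some degree $D$, and any two vertices lie in $D(|K|-1)/(2^d-2)$ edges. For large $d$ there is thus a matching that covers at least $\theta'2^d$ vertices. It has at least $2^d/Q$ edges, which together contain at least $n_a$ images of each $K_a$.
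\end{proof}

\begin{Lemma}\label{lemma_design}
Fix $0<\varepsilon<1$ and $j\ge2$, and let $\nu$ be large. For all $\pi_1,\dots,\pi_\nu\in2^{-j}\{1,\dots,2^j-1\}$ and $\mu\in[0,1]^\nu$ there are a $\nu\times\nu$ matrix $Z$ and an integer $0\le f\le\varepsilon\nu$ such that the entries of column $i$ lie in $[-\pi_i,1-\pi_i]$, $\Vert Z\mu\Vert_\infty\le2^j\nu^{0.4}$, and
$$
  \prod_{i=1}^{\nu-f}\sigma_i(Z)^2\ge\nu^{-f}\prod_{i=1}^\nu\nu\pi_i(1-\pi_i).
$$
\end{Lemma}
\begin{proof}
For $1\le a<2^j$, let class $a$ consist of the $\nu_a$ columns $i$ with $\pi_i=a2^{-j}$. Take $g_a,K_a$ from Lemma~\ref{lemma_flat} and put $\kappa_a=|K_a|\ge3$. Let $d=\lfloor0.4\log_2\nu\rfloor$, and let $\rho_a$ be the smallest prime that is at least $(1+\varepsilon)\nu\kappa_a4^{-d}$. By the prime number theorem, $\rho_a$ is asymptotic to this bound, which is $\Theta(\nu^{0.2})$. Set
$$
  R_a=\left\lfloor\frac{\nu}{\rho_a^22^d}\right\rfloor\qquad\text{and}\qquad R_a'=\left\lfloor\frac{\nu_a}{\rho_a^22^d}\right\rfloor.
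$$
Both $\sum_aR_a'\rho_a\kappa_a$ and each $R_a\rho_a\kappa_a$ are at most $2^d/(1+\varepsilon)$. So Lemma~\ref{lemma_packing} gives injective linear maps $P_{a,l,s}$ and $Q_{a,r,s}$ from $V_a$ to $\F_2^d$, for $1\le l\le R_a'$, $1\le r\le R_a$, and $s\in\F_{\rho_a}$, with two properties. All sets $P_{a,l,s}K_a$ are pairwise disjoint, and for each fixed $a$ the sets $Q_{a,r,s}K_a$ are pairwise disjoint.

Divide the rows into $\lfloor\nu/2^d\rfloor$ groups of size $2^d$ and a remainder. Index the rows in each group by $z\in\F_2^d$. For each $a$ separately, label $R_a\rho_a^2$ of these groups by the pairs $(r,x)$ with $x\in\F_{\rho_a}^2$. Sort the columns of class $a$ by $\mu_i$ and form $R_a'\rho_a^2$ groups of $2^d$ consecutive columns. Label these groups by the pairs $(l,y)$ with $y\in\F_{\rho_a}^2$, and index the columns in each group by $z'\in\F_2^d$. In row $(r,x,z)$ and column $(l,y,z')$ of class $a$, we put $s=x_1y_1+x_2+y_2$ and enter
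$$
  g_a\bigl(P_{a,l,s}^\top z+Q_{a,r,s}^\top z'\bigr)-a2^{-j}=2^{-j}\sum_{b\in K_a}\epsilon_b\,\chi_{P_{a,l,s}b}(z)\,\chi_{Q_{a,r,s}b}(z').
$$
All other entries of $Z$ are zero. The entries lie in the required intervals. In each row, the entries in a column group sum to zero. So this group contributes at most $2^d$ times the spread of its values $\mu_i$ to an entry of $Z\mu$. Within a class these spreads sum to at most $1$, which gives $\Vert Z\mu\Vert_\infty\le2^{j+d}$.

Now pass to the orthonormal basis of characters in each row group and each column group. Then $Z$ decomposes into blocks $\pm2^{d-j}C_s$, one for each tuple $(a,r,l,s,b)$, where $C_s$ is the $0$-$1$ matrix of the relation $x_1y_1+x_2+y_2=s$ on $\F_{\rho_a}^2$. Different blocks share no row, since the character $P_{a,l,s}b$ determines $(a,l,s,b)$ and the group then determines $r$. They share no column, since the group determines $(a,l)$ and the character $Q_{a,r,s}b$ then determines $(r,s,b)$.

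The $(x,x')$-entry of $C_sC_s^\top$ is $\rho_a$ if $x=x'$, it is $1$ if $x_1\ne x_1'$, and it is $0$ otherwise. So the vectors that sum to zero on each line $x_1=\text{const}$ are eigenvectors for the eigenvalue $\rho_a$, and they form a space of dimension $\rho_a^2-\rho_a$. Hence class $a$ supplies
$$
  R_a\rho_a\kappa_a\cdot R_a'(\rho_a^2-\rho_a)=\frac{\nu_a}{1+\varepsilon}-o(\nu)
$$
singular values of $Z$, and this number is at most $\nu_a$. Their squares equal $4^{d-j}\rho_a\ge\nu\kappa_a4^{-j}$, and the last expression is $\nu\pi_i(1-\pi_i)$ for the columns $i$ of this class. In total we have found $\nu-f$ singular values, with $f\le\varepsilon\nu$ for large $\nu$. Each of the $f$ unmatched factors $\nu\pi_i(1-\pi_i)$ is at most $\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma_frame}]
Write $\Phi=\Phi(q;\mu/\mu(N))$ and fix $0<\varepsilon<0.1$. It suffices to find, for large $n$, a frame with $|\det A|\ge e^{-O(\varepsilon\ln(1/\varepsilon))n}\,\Phi$, where the implied constant depends only on $q$.

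\smallskip\noindent\emph{The densities.}
Let $\nu=n-\lceil n^{0.9}\rceil$ and $N'=\{1,\dots,\nu\}$. Setting $\mu$ to zero outside $N'$ changes its normalization by $O(n^{-0.1})$ in $\Vert\cdot\Vert_1$. We use Lemma~\ref{lemma_stable}(ii) and discard $n-\nu$ factors, whose product is $e^{o(n)}$. This gives $p\in[0,1]^\nu$ with
$$
  \sum_{i\in N'}\mu_ip_i=q\mu(N')\qquad\text{and}\qquad\prod_{i\in N'}\bigl(np_i(1-p_i)+3\bigr)\ge e^{-o(n)}\Phi^2.
$$
Put $p_i'=(1-\varepsilon)p_i+\varepsilon q$, which preserves the first equation. Let $\gamma=\varepsilon^2\min\{q,1-q\}/2$, fix $j$ with $2^{-j}\le\gamma$, and round $p_i'$ to a nearest multiple $\pi_i$ of $2^{-j}$. Then $0<\pi_i<1$. Since $\gamma\le\varepsilon p_i'(1-p_i')$, we have $\pi_i(1-\pi_i)\ge(1-\varepsilon)p_i'(1-p_i')$. By concavity, $p_i'(1-p_i')\ge(1-\varepsilon)p_i(1-p_i)+\varepsilon q(1-q)$. So for large $n$,
\begin{equation}\label{eq_pi}
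  \nu\pi_i(1-\pi_i)\ge(1-\varepsilon)^3\bigl(np_i(1-p_i)+3\bigr).
\end{equation}

\smallskip\noindent\emph{A random matrix.}
Take $Z$ and $f$ from Lemma~\ref{lemma_design}, and define $Y$ by $Y_{ri}=p_i'+(1-\varepsilon)Z_{ri}$. We have $Y_{ri}\ge\varepsilon p_i'-2^{-j}\ge\gamma$ and likewise $1-Y_{ri}\ge\gamma$. Let $X$ be a random $0$-$1$ matrix with independent entries and mean $Y$.

Expand $\det X$ as a polynomial in the entries of $X-Y$. The monomials correspond to partial matchings of rows and columns, and their coefficients are, up to sign, the complementary minors of $Y$. Different monomials are orthogonal, and each entry has variance at least $\gamma/2$. We keep only the monomials of degree $f+1$. By the Cauchy--Binet formula, the sum of the squared minors of a given order is the corresponding elementary symmetric function of the squared singular values. Thus
$$
  \mathbb E(\det X)^2\ge(f+1)!\,(\gamma/2)^{f+1}\prod_{i=1}^{\nu-f-1}\sigma_i(Y)^2.
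$$
Since $Y-(1-\varepsilon)Z$ has rank one, $\sigma_i(Y)\ge(1-\varepsilon)\sigma_{i+1}(Z)$. Using $\sigma_1(Z)\le\nu$, Lemma~\ref{lemma_design}, \eqref{eq_pi}, and $f+1\le2\varepsilon\nu$, we get
\begin{equation}\label{eq_moment}
  \mathbb E(\det X)^2\ge\left(\frac{\gamma(f+1)}{2e\nu}\right)^{f+1}(1-\varepsilon)^{5\nu}e^{-o(n)}\Phi^2\ge e^{-O(\varepsilon\ln(1/\varepsilon))n}\,\Phi^2.
\end{equation}
By \eqref{eq_phi_large}, the right-hand side tends to infinity.

\smallskip\noindent\emph{Two unlikely events.}
Call row $r$ \emph{bad} if $|\sum_iX_{ri}\mu_i-q\mu(N')|>n^{0.8}$. The sum has mean $q\mu(N')+O(n^{0.4})$. By Hoeffding's inequality, a row is bad with probability at most $2e^{-n^{0.6}/2}$. As the rows are independent, the probability of at least $\sqrt n$ bad rows is at most $2^n(2e^{-n^{0.6}/2})^{\sqrt n}=e^{-\Omega(n^{1.1})}$.

Next let $k_0=\lceil n^{0.6}\rceil$ and let $\ell$ be a prime. We use an argument of Odlyzko \cite{odlyzko}. In a subspace of $\F_\ell^\nu$ of codimension at least $k_0$, some $k_0$ coordinates are determined by the others. So a row of $X$ lies in this subspace with probability at most $(1-\gamma)^{k_0}$. If $X$ has rank at most $\nu-k_0$ modulo $\ell$, then some $k_0$ rows lie in the span of the other rows. The probability that this happens for some prime $\ell\le n^n$ is at most $n^n2^n(1-\gamma)^{k_0^2}=e^{-\Omega(n^{1.2})}$.

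Since $(\det X)^2\le n^n$, these two events contribute $o(1)$ to \eqref{eq_moment}. We fix an outcome $X$ that avoids both and whose squared determinant is at least half the expectation. Primes above $n^n$ do not divide $\det X$, so $X$ has rank larger than $\nu-k_0$ modulo every prime.

\smallskip\noindent\emph{Deleting rows and columns.}
Let $f_0<\sqrt n$ be the number of bad rows. Expansion along these rows gives a submatrix $A_0$ of order $\nu-f_0$ without bad rows such that $|\det A_0|\ge n^{-f_0}|\det X|$. In particular, $|\det A_0|\ge1$. Among all square submatrices without bad rows choose $A$, of order $m$, such that $2^{m\sqrt n}|\det A|$ is maximal. Comparison with $A_0$ yields
$$
  n^n\ge|\det A|\ge2^{(\nu-f_0-m)\sqrt n}\,|\det A_0|.
$$
As $m\le\nu-f_0$, we get $|\det A|\ge e^{-o(n)}|\det X|$ and $\nu-m=O(\sqrt n\log n)$. By maximality, each cofactor of $A$ has absolute value at most $2^{\sqrt n}|\det A|$, which is (F2). Let $M$ be the column set of $A$. In passing from $X$ to $A$, the weighted row sums, the total weight of the columns, and the rank modulo any prime change by $O(\nu-m)$. This gives (F1) and (F3), and $n^{0.9}\le n-m\le2n^{0.9}$ holds as well.
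\end{proof}

\end{document}
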